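\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{\huge A Short Proof for Optimal Storage Reservation under Time-of-Use Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user with lossless storage and independent random demands buys energy under a Time-of-Use (ToU) tariff whose last period is the cheapest, and does not sell to the grid. For demands with positive densities and finite means, a theorem of Wang, Wang, Yu and Wu states that one sequence of reservation levels, computed by their algorithm, is optimal for every storage capacity. We prove this theorem by summing one elementary inequality over the periods. The same sum bounds the cost of every policy, evaluates the derivative that the algorithm uses, and solves the sizing problem.
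\end{abstract}

\section{Introduction}

Storage lets a user buy energy in cheap periods and consume it in expensive ones. The user has to decide how much energy to keep after each period, and how large a device to install.

\subsection{Opportunities and Challenges}

Wang \emph{et al.} \cite{wang} found that these two decisions separate for lossless storage, independent demands and a ToU tariff with any number of peaks. Their main result \cite[Theorem 3.4]{wang} gives one \emph{virtual reservation} per period. Whatever the capacity, it is optimal to charge up to that level, or until the storage is full.

Their proof rests on three lemmas. The first differentiates the expected cost after expanding it over all sequences of charging periods. The second differentiates again and regroups a double sum to obtain convexity. The third shows that large reservations do not influence small ones. An induction then passes from large capacities to arbitrary ones.

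We replace these steps by one observation: each unfilled level of the storage is either bought now or left for later, so it costs at least the smaller of the two prices. Integrating over the levels and summing over the periods proves optimality, in the same model (Section \ref{sec:model}). The capacity appears only in the limits of integration, so it needs no separate argument.

\subsection{Related Work}

Wu and Yu treat three-tier tariffs \cite{wuyu}, and K.~Wang \emph{et al.} treat single-peaked ones \cite{single}. For a fixed capacity, van de Ven \emph{et al.} \cite{ven} and Harsha and Dahleh \cite{harsha} prove that threshold policies are optimal in more general models. The argument in \cite{ven} goes through the Bellman equation, convexity of the value function, and a case analysis of subdifferentials. To reach the theorem of \cite{wang} from there, one must still compute the thresholds and find how they depend on the capacity.

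The recursion that we use is of a familiar kind. Golabi computes critical prices recursively for known demands and random prices \cite{golabi}. J.~Wu \emph{et al.} do so for storage \cite{jwu}, using the one-shot load decomposition of Chau \emph{et al.} \cite{chau}. Xu \emph{et al.} derive a recursion for the marginal value of stored energy by dual decomposition \cite{xu}. Pricing inventory unit by unit is the idea of \cite{mt,berling}, and telescoping a candidate value function is the standard verification method of dynamic programming. Our contribution is the short argument that these ideas allow here. It compares costs under the integral sign, and it needs no optimality equation, convex analysis or splitting into subproblems.

Section \ref{sec:model} fixes the model, Section \ref{sec:main} states the results, Section \ref{sec:example} works an example, and Section \ref{sec:conclusion} concludes. The Appendix gives complete proofs, which use no result from the papers above.

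\section{System Model}
\label{sec:model}

A day has $n$ periods, with prices $\pi_1,\dots,\pi_n$ such that $\pi_n=\min_i\pi_i$. The demand in period $i$ is a random variable $X_i\ge0$, and the storage has capacity $C\ge0$.

\subsection{Assumptions}

The following assumptions hold throughout.

\textbf{A1}. Demand must be met in its own period, and no energy is sold to the grid.

\textbf{A2}. The storage has no losses and no rate limits.

\textbf{A3}. Each $X_i$ has a finite mean and a density that is positive on $[0,\infty)$.

\textbf{A4}. $X_1,\dots,X_n$ are independent.

This is the model of \cite{wang}, where the finite means and the absence of sales and rate limits are implicit. We do not need the smoothness of the densities assumed there.

\subsection{Control Formulation}

A \emph{policy} chooses the energy $r_i$ held at the end of period $i$ after seeing $X_1,\dots,X_i$, subject to $r_0=r_n=C$ and
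\begin{equation}
\max\{0,\,r_{i-1}-X_i\}\le r_i\le C. \label{eq:feasible}
\end{equation}
Its expected cost is
\begin{equation}
J=\E\sum\nolimits_{i=1}^n\pi_i\,(r_i-r_{i-1}+X_i).
\end{equation}
Virtual reservations $M_1,\dots,M_{n-1}\in[0,\infty]$ and $M_n=\infty$ define the policy
\begin{equation}
r_i=\max\bigl\{r_{i-1}-X_i,\ \min\{M_i,C\}\bigr\}. \label{eq:policy}
\end{equation}

\section{Optimal Storage Sizing}
\label{sec:main}

We first bound the cost of all policies. Both the optimal control and the optimal capacity follow from this bound.

\subsection{Optimal Control Policy}

Put $v_n\equiv\pi_n$, and for $i=n,\dots,1$ define
\begin{align}
w_i(y)&=\begin{cases}\pi_i, & y<0,\\ \min\{\pi_i,v_i(y)\}, & y\ge0,\end{cases}\label{eq:w}\\
v_{i-1}(y)&=\E\,w_i(y-X_i),\qquad y\ge0.\label{eq:v}
\end{align}
These functions do not involve $C$. They are bounded and nonincreasing, since both steps preserve these properties. Because $X_i$ has a density, $v_{i-1}(0)=\pi_i$. For the same reason $y-X_i$ almost surely avoids the countably many jumps of $w_i$, so $v_{i-1}$ is continuous by bounded convergence.

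Call $M\in[0,\infty]$ a \emph{break-even level} of period $i$ if $v_i\ge\pi_i$ on $[0,M)$ and $v_i\le\pi_i$ on $(M,\infty)$.

\begin{lemma}\label{lem:bound}
Let $0\le k<n$ and $0\le m\le C$. Under any policy started from $r_k=m$, the expected cost of periods $k+1,\dots,n$ is at least
\begin{equation}
\int_m^C v_k(y)\dd y+\sum_{i=k+1}^n\E\int_{C-X_i}^C w_i(y)\dd y. \label{eq:bound}
\end{equation}
Policy (\ref{eq:policy}) attains this bound if $M_{k+1},\dots,M_n$ are break-even levels of their periods.
\end{lemma}

\textbf{Remark:} Think of $v_i(y)$ as the expected price of filling level $y$ after period $i$. Negative levels stand for unmet demand, which cannot wait. Equation (\ref{eq:w}) takes the cheaper available option, and (\ref{eq:v}) records that demand moves every level down by $X_i$.

We now recall the algorithm of \cite{wang}. It starts from $M_n^*=\infty$ and runs for $k=n-1,\dots,1$. Let $J_k(m)$ be the expected cost of periods $k+1,\dots,n$ when $r_k=m$ and (\ref{eq:policy}) is used with $M^*_{k+1},\dots,M^*_n$. The derivative $J_k'(M)$ is computed with a sufficiently large capacity; we allow any $C>M$.

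\begin{algorithm}
\caption{Reservation for period $k$, from \cite{wang}}
\label{alg}
\begin{algorithmic}[1]
\If{$\pi_k\ge\pi_{k+1}$}
\State $M_k^*\gets0$
\Else
\State $M_k^*\gets$ a root $M$ of $-J_k'(M)=\pi_k$ ($\infty$ if none)
\EndIf
\end{algorithmic}
\end{algorithm}

The case with no root is not spelled out in \cite{wang}. The next lemma serves to count roots, and the proof of optimality does not use it.

\begin{lemma}\label{lem:flat}
Let $0\le i<n$. Then $v_i(y)\to\pi_n$ as $y\to\infty$. If $v_i(m)=v_i(m')$ for some $0\le m<m'$, then $w_{i+1}=\pi_{i+1}$ on $(-\infty,m')$ and $v_i(m)=\pi_{i+1}$.
\end{lemma}

Part (a) below is the main theorem of \cite{wang}.

\begin{theorem}\label{thm:main}
Assume A1--A4 and $\pi_n=\min_i\pi_i$.

(a) The output of Algorithm \ref{alg} does not depend on the capacity. For every $C\ge0$, policy (\ref{eq:policy}) with $M_1^*,\dots,M_n^*$ minimizes $J$ over all policies.

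(b) Let $\pi_k<\pi_{k+1}$. The equation in Algorithm \ref{alg} has exactly one root if $\pi_k>\pi_n$, and none if $\pi_k=\pi_n$.
\end{theorem}

\textbf{Remark:} The proof shows that $-J_k'=v_k$, and that $w_j$ equals $\pi_j$ below $M_j^*$ and $v_j$ above it. Unrolling (\ref{eq:v}) therefore expresses $-J_k'(m)$ as the expected price at the first purchase after period $k$. This is the formula of \cite[Lemma 3.1]{wang}.

\subsection{Optimal Storage Investment}

Let $J^*(C)$ be the minimum of $J$, and let $\pi_s>0$ be the daily cost of a unit of capacity. The user minimizes $\pi_sC+J^*(C)$. With $\pi_0=\pi_n$ and $x^+=\max\{x,0\}$, define the marginal revenue
\begin{equation}
MR(y)=\sum\nolimits_{i=0}^{n-1}\bigl(v_i(y)-\pi_i\bigr)^+. \label{eq:MR}
\end{equation}
Its value at zero is $\pi_{\max}=\sum_{i=0}^{n-1}(\pi_{i+1}-\pi_i)^+$, the sum of the price rises from each valley to the next peak. We recover the sizing rule of \cite{wang}, together with its Corollary 3.5.

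\begin{corollary}\label{cor:size}
Under the assumptions of Theorem \ref{thm:main},
\begin{equation}
J^*(C)=\sum\nolimits_{i=1}^n\pi_i\,\E X_i-\int_0^C MR(y)\dd y. \label{eq:value}
\end{equation}
If $0<\pi_s\le\pi_{\max}$, then $MR(C)=\pi_s$ has a unique solution, which is the optimal capacity. If $\pi_s>\pi_{\max}$, there is no solution and $C=0$ is optimal.
\end{corollary}

\section{Example}
\label{sec:example}

Take the two-peak tariff used in \cite{wang},
\[
(\pi_1,\dots,\pi_5)=(6.7,\ 12.4,\ 10.4,\ 12.4,\ 6.7),
\]
with independent exponential demands of mean one. The price falls after periods 2 and 4, so $M_2^*=M_4^*=0$. The recursion gives $v_4\equiv6.7$ and $v_3(y)=6.7+5.7e^{-y}$, so $M_3^*=\ln(57/37)\approx0.43$. Since $\pi_1=\pi_5<\pi_2$, Theorem \ref{thm:main}(b) gives $M_1^*=\infty$: a storage of any size should be full before the first peak.

Here $J_4$ is affine, and so is $J_2$ on $[0,M_3^*]$, where $v_2=10.4$. Thus the strict inequality $J_k''>0$ of \cite[Lemma 3.2]{wang} can fail. Lemma \ref{lem:flat} is the weaker statement that uniqueness needs.

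\section{Conclusion}
\label{sec:conclusion}

For lossless storage with independent demands and no sales, the single bound (\ref{eq:bound}) yields the optimal policy, its reservation levels and the value of capacity. The levels are the same for all capacities because demand moves stored energy only downward, so $v_i(y)$ never refers to a level above $y$. A limit on the charging rate would couple a level to higher ones, and our argument does not cover that case.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:bound}}

Fix $i>k$ and put $a=r_{i-1}-X_i$, so that period $i$ costs $\pi_i(r_i-a)$. By (\ref{eq:feasible}) and (\ref{eq:w}), we have $a\le r_i\le C$, with $\pi_i\ge w_i$ on $(a,r_i)$ and $v_i\ge w_i$ on $(r_i,C)$. Hence
\begin{equation}
\begin{split}
&\pi_i(r_i-a)+\int_{r_i}^C v_i(y)\dd y\ \ge\ \int_a^C w_i(y)\dd y\\
&\qquad=\int_{r_{i-1}}^C w_i(y-X_i)\dd y+\int_{C-X_i}^C w_i(y)\dd y.
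\end{split}\label{eq:key}
\end{equation}
Every term is integrable because $\E X_i<\infty$. Since $X_i$ is independent of $r_{i-1}$, the first integral in the last line has expectation $\E\int_{r_{i-1}}^C v_{i-1}(y)\dd y$. Take expectations and sum over $i=k+1,\dots,n$. The integrals of the $v_i$ telescope, and $r_k=m$, $r_n=C$ give (\ref{eq:bound}).

Under policy (\ref{eq:policy}), every $y\in(a,r_i)$ lies below $M_i$, and every $y\in(r_i,C)$ lies above $M_i$. If $M_i$ is a break-even level, then $w_i=\pi_i$ on the first interval and $w_i=v_i$ on the second, so (\ref{eq:key}) is an equality. $\hfill\blacksquare$

\subsection{Proof of Lemma \ref{lem:flat}}

If $v_{i+1}\to\pi_n$, then $w_{i+1}\to\min\{\pi_{i+1},\pi_n\}=\pi_n$, and $v_i\to\pi_n$ by bounded convergence. As $v_n\equiv\pi_n$, the first claim follows.

Suppose $v_i(m)=v_i(m')$. The difference $w_{i+1}(m-x)-w_{i+1}(m'-x)$ is nonnegative and has mean zero at $x=X_{i+1}$. By A3, it vanishes for almost every $x>0$. For each such $x$, the monotone function $w_{i+1}$ is constant on $(m-x,m'-x)$. These open intervals cover $(-\infty,m')$, so $w_{i+1}$ is constant there. By (\ref{eq:w}) the constant is $\pi_{i+1}$, and (\ref{eq:v}) gives $v_i(m)=\pi_{i+1}$. $\hfill\blacksquare$

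\subsection{Proof of Theorem \ref{thm:main}}

(a) We check by backward induction that the algorithm returns break-even levels. This holds for $M_n^*=\infty$. If it holds for all periods after $k$, then $J_k(m)$ equals (\ref{eq:bound}). Thus $-J_k'=v_k$, whatever capacity is used.

If $\pi_k\ge\pi_{k+1}$, then $v_k\le v_k(0)=\pi_{k+1}\le\pi_k$, so $0$ is a break-even level. Otherwise $v_k$ is continuous, nonincreasing and starts above $\pi_k$. Then any root of $v_k=\pi_k$ is a break-even level, and so is $\infty$ if there is no root.

Lemma \ref{lem:bound} with $k=0$ and $m=C$ now gives optimality.

(b) The function $v_k$ falls continuously from $\pi_{k+1}$ to its limit $\pi_n$. By Lemma \ref{lem:flat}, it takes no value below $\pi_{k+1}$ twice. So it takes each value in $(\pi_n,\pi_{k+1})$ exactly once. It never reaches $\pi_n$, since it would then stay there. $\hfill\blacksquare$

\subsection{Proof of Corollary \ref{cor:size}}

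By Lemma \ref{lem:bound} and the preceding proof, $J^*(C)$ is the sum over $i=1,\dots,n$ of
\begin{align*}
\E\int_{C-X_i}^C w_i
&=\E\Bigl[\int_{-X_i}^0 w_i+\int_0^C w_i-\int_{-X_i}^{C-X_i}w_i\Bigr]\\
&=\pi_i\,\E X_i-\int_0^C(v_{i-1}-w_i).
\end{align*}
On $[0,\infty)$ we have $v_i-w_i=(v_i-\pi_i)^+$ for $1\le i<n$. Also $v_0-w_n=v_0-\pi_0\ge0$, because $v_0$ is nonincreasing with limit $\pi_n$. Hence $\sum_{i=1}^n(v_{i-1}-w_i)=MR$, which proves (\ref{eq:value}).

The total cost therefore has derivative $\pi_s-MR(C)$, where $MR$ is continuous, nonincreasing, starts at $\pi_{\max}$ and tends to $0$. This gives every claim except uniqueness.

Suppose that $MR$ is a positive constant on a nonempty open interval $I$. Each term of (\ref{eq:MR}) is nonincreasing, so each is constant on $I$. Since some term is positive, some $v_i$ equals a constant greater than $\pi_n$ on $I$. Take the largest such $i$. By Lemma \ref{lem:flat}, that constant is $\pi_{i+1}$, so $i+1<n$, and $w_{i+1}=\pi_{i+1}$ on $I$. Then $v_{i+1}=\pi_{i+1}+(v_{i+1}-\pi_{i+1})^+$ on $I$, which is again a constant greater than $\pi_n$. This contradicts the choice of $i$. $\hfill\blacksquare$

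\end{document}
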